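# QUADRATIC MATRIX PROGRAMMING WITH MORE THAN $r$ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quadratic matrix program of order $r$, the objective and the constraints have the form $\mathrm{Tr}(X^TAX)+2\mathrm{Tr}(B^TX)+c$, where $X\in\mathbb R^{n\times r}$. Beck proved that, under a definiteness condition, the semidefinite relaxation is tight when there are at most $r$ constraints. We show that exact tractability ends at this number, whereas approximability does not. With $r+1$ ellipsoidal constraints the problem is strongly NP-hard, and its decision version is complete for the existential theory of the reals. Suppose, on the other hand, that there are $m=r+k$ convex constraints, that they are strictly feasible, and that their Hessians have a positive definite sum. Then a feasible point whose error is at most $\varepsilon$ times the range of the objective can be found in $(nm)^{\mathrm{poly}(k/\varepsilon)}$ operations, where solving a semidefinite program of polynomial size counts as one operation. For each fixed $k$ this is a polynomial approximation scheme, although the number of constraints is unbounded and the relaxation gap can exceed the range by any factor. Both the NP-hardness and the scheme extend to robust least squares.

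**Key words.** quadratic matrix programming, nonconvex quadratic optimization, approximation scheme, computational complexity, robust least squares

**AMS subject classifications.** 90C20, 90C22, 90C26, 90C60

## 1. Introduction.

We consider the *quadratic matrix programming* (QMP) problem of order $r$,

$$\min\{f_0(X):\ f_j(X)\le 0,\ j=1,\dots,m,\ \ X\in\mathbb R^{n\times r}\},\tag{1}$$

where $f_j(X)=\mathrm{Tr}(X^TA_jX)+2\mathrm{Tr}(B_j^TX)+c_j$ and each $A_j$ is symmetric. Beck [5] introduced this class and proved that its semidefinite relaxation (SDR) is tight if $m\le r$ and a definiteness condition holds. His theorem gives one of the few tractable families of nonconvex quadratic problems in which the number of constraints may grow. It leaves open what can be computed, by any method, once $m$ exceeds $r$.

Later work extended the tightness theorem to images of quadratic maps [6], to linear terms of low rank [7], and to convex hulls [23]. Two results suggest that a few extra constraints might be harmless. Quadratic problems with a fixed total number of constraints are polynomially solvable [4, 8, 12]. So is norm maximization over an intersection of balls, a case of $n=1$, when $m-r$ is fixed [24]. In the other direction, NP-hardness is known for rank-constrained semidefinite programs whose rank is far below Pataki's bound [10], and for the unbalanced Procrustes problem mentioned in [5] (see [20]). Neither result locates the threshold for (1).

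As for approximation, the algorithm of Fu, Luo, and Ye [11] for $m$ arbitrary ellipsoids has an error of at most $1-\Omega(1/m^2)$ times the range of the objective. The sharper rounding bounds of [15, 21] concern concentric constraints. We know of no earlier approximation scheme for (1) with $n$ and $r$ unbounded and $r+1$ arbitrary ellipsoids.

We show that, for convex constraints, the complexity is governed by the *excess* $k=m-r$. Under Assumption A of section 2 (convex, strictly feasible constraints whose Hessians have a positive definite sum), the picture is as follows.

| Excess | Complexity |
|---|---|
| $k\le0$ | solved by one semidefinite program [5] |
| $k=1$ | strongly NP-hard and $\exists\mathbb R$-complete (Theorem 3.2) |
| any fixed $k\ge1$ | approximable to any fixed fraction of the range by polynomially many semidefinite programs (Theorem 5.3) |
| $k$ up to $r^\beta$, for fixed $\beta>0$ | NP-hard to approximate within some constant fraction of the range (Proposition 3.3) |

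The approximation scheme is the main result. When $k\le r$, the SDR has a solution that fails to be exact only by a rank-one term $vv^T$. On the $r$-dimensional space of matrices $vz^T$, the linearized problem defines a polyhedron with at most $r+k+1$ facets, and hence with few vertices. If this polyhedron is large, a step along it nearly attains the value of the SDR. If it is small, the same space can be used to move slack cheaply from one constraint to another. Rounding errors in different constraints then cancel, even when the individual errors are large.

Section 2 fixes the setting, and section 3 proves the hardness results. The alternative just described is established in section 4 and turned into an algorithm in section 5. Section 6 treats robust least squares.

**Notation.** The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_j$ is a standard basis vector. Inequalities between vectors, and the absolute value $|y|$ of a vector, are taken entrywise. A semicolon stacks blocks vertically, and $\mathrm{vec}$ stacks the columns of a matrix. In $\mathbb R^r$ we put $a_j=e_j$ for $j\le r$ and $a_{r+1}=-(e_1+\dots+e_r)$. These vectors sum to zero, and $\|u\|_1=2\sum_i\max(u_i,0)-\sum_iu_i$. Therefore

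$$a_j^Tu\le t\ \ (j=1,\dots,r+1)\quad\Longrightarrow\quad t\ge0\ \text{ and }\ \|u\|\le(2r+1)t.\tag{2}$$

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the solvability of a system of real polynomial inequalities.

## 2. Quadratic matrix problems with convex constraints.

### 2.1. Approximate solutions.

Unless stated otherwise, we assume the following.

**Assumption A.** $A_1,\dots,A_m\succeq0$ and $\sum_{j=1}^mA_j\succ0$, and some $X^\circ$ satisfies $f_j(X^\circ)<0$ for $j=1,\dots,m$.

Nothing is assumed about $A_0$. The feasible set $F$ is convex and compact and has an interior. If a bounded feasible set is described without the definiteness condition, one redundant ball constraint supplies it. Let

$$f^*=\min_Ff_0,\qquad R=\max_Ff_0-\min_Ff_0 .$$

Following [22], we call $X\in F$ an *$\varepsilon$-solution* if $f_0(X)\le f^*+\varepsilon R$. No violation of the constraints is allowed.

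Our hardness results refer to the Turing model. For algorithms we use exact real arithmetic, as does the solution procedure in [5]. An *operation* is an arithmetic operation, a comparison, an eigenvalue decomposition, or the solution of a semidefinite program of polynomial size. We do not analyze bit complexity.

Write $f_0(X)=f_0(0)+\ell(X)+Q(X,X)$, where $\ell$ is linear and $Q(X,X')=\mathrm{Tr}(X^TA_0X')$. Let $D=F-F$, and let $\|\cdot\|_D$ be the norm with unit ball $D$.

**Lemma 2.1.** *For $Z,Z'\in D$ we have $|Q(Z,Z)|\le4R$ and $|Q(Z,Z')|\le8R$. If $0\in F$, then $|\ell|\le5R$ on $F$.*

*Proof.* For $X,X'\in F$,

$$\tfrac12Q(X-X',X-X')=f_0(X)+f_0(X')-2f_0\big(\tfrac12(X+X')\big).$$

This gives the first bound. The second follows by polarization, since $(Z\pm Z')/2\in D$. For the third, use $\ell(X)=f_0(X)-f_0(0)-Q(X,X)$ and $F\subseteq D$. $\square$

### 2.2. The semidefinite relaxation.

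The SDR of [5] can be written as

$$\min\{f_0(X)+\mathrm{Tr}(A_0S):\ f_j(X)+\mathrm{Tr}(A_jS)\le0,\ j=1,\dots,m,\ \ S\succeq0\}.\tag{3}$$

This is a semidefinite program in the matrix

$$U=\begin{pmatrix}XX^T+S&X\\X^T&I_r\end{pmatrix},\qquad \mathrm{rank}\,U=r+\mathrm{rank}\,S .$$

It has $m+\binom{r+1}2$ linear constraints, and its feasible set is compact by Assumption A. Pataki [17] showed that a solvable semidefinite program with fewer than $\binom{t+2}2$ constraints has an optimal solution of rank at most $t$. Such a solution is found in polynomially many operations by the procedure in the appendix of [5]. Taking $t=r$ and $t=r+1$ gives the following.

**Theorem 2.2** (see [5, 17]). *If $m\le r$, one can compute an optimal solution of (3) with $S=0$. If $m\le2r$, one can compute an optimal solution with $S=vv^T$ for some $v\in\mathbb R^n$.*

With one extra constraint, the value of (3) may carry no information.

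*Example 1.* Let $n=1$, and minimize $-\|x\|^2$ over the $r+1$ balls $\|x\|^2+Ka_j^Tx\le1$ in $\mathbb R^r$. The point $x=0$, $S=1$ is feasible for (3) and has value $-1$. By (2), however, $R=-f^*\le(2r+1)^2/K^2$. The ratio of the relaxation gap to $R$ therefore tends to infinity with $K$.

## 3. Hardness of the QMP problem with $r+1$ constraints.

The reduction uses the constraints to copy a quadratic function of some rows of $X$ into another row. The squared norm of that row is then a quartic.

Let $\Pi$ be an orthogonal projection of $\mathbb R^{d\times d}$ onto a subspace, and set

$$\gamma=\max_{\|y\|=1}\|\Pi(yy^T)\|_F^2\in[0,1].$$

Take $n=d+1$ and any $r\ge d+d^2$. Write $X=(x^T;Y)$ with $x\in\mathbb R^r$ and $Y\in\mathbb R^{d\times r}$. Put

$$L=2d(2r+1),\qquad M=4L,\qquad c=M^2+2,$$

and define $H(Y)=(MYe_1;\ \mathrm{vec}\,\Pi(YY^T);\ 0)\in\mathbb R^r$. Consider

$$V=\max\Big\{\|x\|^2:\ \|X\|_F^2+\frac1{2d}\,a_j^T\big(x-H(Y)\big)\le c,\ \ j=1,\dots,r+1\Big\}.\tag{4}$$

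This is a QMP problem of order $r$, and $X=0$ is strictly feasible. The middle block of $a_j$ has norm at most $d$, so the constraint matrices satisfy $\frac12I\preceq A_j\preceq\frac32I$.

**Lemma 3.1.** *Let $T\in[1,2)$ be the positive root of $(M^2+1)T+\gamma T^2=c$. Then $V=c-T$. The maximum is attained at a point with $Y=ye_1^T$ and $x=H(Y)$.*

*Proof.* Let $\psi(t)=(M^2t+\gamma t^2)^{1/2}$, so that $\psi(T)^2=c-T$. Choose $y$ in a direction attaining $\gamma$, with $\|y\|^2=T$. For $Y=ye_1^T$ and $x=H(Y)$ we have $\|x\|^2=c-T$ and $\|X\|_F^2=c$. This point is feasible.

Suppose that some feasible point has $\|x\|^2>c-T$, and let $\eta=c-\|X\|_F^2$. Then $\eta+\|Y\|_F^2<T$. By (2), $\eta\ge0$ and $\|x-H(Y)\|\le L\eta$. Put $y=Ye_1$ and $t=\|y\|^2$. Since $YY^T-yy^T\succeq0$,

$$\|H(Y)-H(ye_1^T)\|\le\|YY^T-yy^T\|_F\le\|Y\|_F^2-t .$$

It follows that

$$\|x\|\le\psi(t)+\|Y\|_F^2-t+L\eta\le\psi(t)+L(T-t).$$

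On $(0,2]$ we have $\psi'\ge M^2/(2\sqrt{2M^2+4})\ge M/4=L$. Hence $\|x\|\le\psi(T)$, a contradiction. $\square$

**Theorem 3.2.** *Consider rational instances of (1) with $m=r+1$, $f_0(X)=-\|X^Te_1\|^2$, and $\frac12I\preceq A_j\preceq\frac32I$ and $f_j(0)<0$ for $j\ge1$.*

1. *Deciding whether $f^*$ is at most a given rational number is $\exists\mathbb R$-complete.*
2. *Computing $f^*$ within a certain inverse polynomial error is NP-hard, even when all numerators and denominators in the data are polynomially bounded. Unless $\mathrm P=\mathrm{NP}$, an $\varepsilon$-solution cannot be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* 1. Membership in $\exists\mathbb R$ is clear. It is $\exists\mathbb R$-hard to decide whether given rational polynomials of degree at most two have a common zero $u$ in the unit ball [19]. Homogenize them with a variable $t$, and add the equation $\|u\|^2+w^2-t^2=0$. It follows that it is $\exists\mathbb R$-hard to decide whether given rational quadratic forms $y^TP_iy$ have a common nonzero root.

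Let $\Pi$ project onto the orthogonal complement of the matrices $P_i$. A common nonzero root exists if and only if $\gamma=1$. By Lemma 3.1, this is equivalent to $V\ge M^2+1$.

2. As in Nesterov's reduction for forms on the sphere [16], take a graph on $d$ vertices with clique number $\omega$. Let $\Pi$ keep the entries indexed by edges and set the others to zero. The Motzkin–Straus theorem [14] gives $\gamma=1-1/\omega$. By Lemma 3.1,

$$\frac{dV}{d\gamma}=\frac{T^2}{M^2+1+2\gamma T}\ge\frac1{M^2+5}.$$

Different clique numbers therefore give values of $V$ that differ by at least

$$\delta_0=\frac1{d^2(M^2+5)}.\tag{5}$$

For $r=O(d^2)$, the data, $1/\delta_0$, and the range $R=V\le c$ are all polynomially bounded in $d$. $\square$

Thus an approximation scheme is the most one can hope for when $k\ge 1$. The next result shows that such a scheme needs both convexity and a restriction on the excess.

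**Proposition 3.3.**

1. *Deciding whether $r+2$ quadratic matrix equations of order $r$ have a solution is $\exists\mathbb R$-complete.*
2. *Fix $\beta\in(0,1)$ and $\varepsilon<1/17$. Finding an $\varepsilon$-solution of (1) under Assumption A is NP-hard for $m\le r+r^\beta$.*

*Proof.* 1. Take $r=d^2$ and the equations $x=\mathrm{vec}\,\Pi(YY^T)$, $\|Y\|_F^2=1$, and $\|x\|^2=1$. A positive semidefinite matrix of trace one has Frobenius norm at most one, with equality only in rank one. The system is therefore solvable if and only if $\gamma=1$.

2. Given a graph on $d$ vertices, compute a nonsingular rational matrix $K$ such that $K^TK$ is within $1/d$ of the graph Laplacian in spectral norm. Let $n=1$ and $r=(d+2)^{\lceil1/\beta\rceil}$. Maximize $\|x\|^2$ over

$$K[-1,1]^d\times\Big\{u\in\mathbb R^{r-d}:\ u\ge0,\ \sum_iu_i\le1\Big\}.$$

Together with a redundant ball, this takes $r+d+2$ constraints. The minimum of $\|x\|^2$ is zero, and the maximum is within $2$ of four times the maximum cut. It is NP-hard to approximate the maximum cut within any factor larger than $16/17$ [13]. $\square$

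## 4. The structure of QMP problems with $r+k$ constraints.

Throughout sections 4 and 5, $m=r+k$ with $k\ge1$, and $0<\varepsilon<1$. The letter $C$ denotes a quantity of the form $(2k/\varepsilon)^{O(1)}$ with an absolute exponent. It may change from one occurrence to the next. Suitable values can be read off the proofs, so the algorithm may use them.

### 4.1. Preparation of the problem.

*Choice of the origin.* If $k\le r$, compute an optimal solution $(\bar X,vv^T)$ of (3) by Theorem 2.2. If $k>r$, take any $\bar X\in F$ and put $v=0$. In both cases $\bar X\in F$. Translate the variable so that $\bar X=0$; this does not change the matrices $A_j$. Write the constraints as

$$q(X)\le p(X),\qquad q_j(X)=\mathrm{Tr}(X^TA_jX),\qquad p(X)=p(0)-\mathcal BX,$$

where $\mathcal B$ is linear. Note that $p\ge q\ge0$ on $F$. Put $\mathcal V=\{vz^T:z\in\mathbb R^r\}$ and $\sigma=v^TA_0v$. Feasibility and optimality in (3) give

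$$q(vz^T)\le\|z\|^2p(0),\qquad\text{and}\qquad f_0(0)+\sigma\le f^*\ \text{ if }k\le r.\tag{6}$$

*A redundant constraint.* If $\ell\ne0$, append the constraint $\ell(X)\le2\max_F|\ell|$, and include it in $q$, $p$, and $\mathcal B$. By Lemma 2.1,

$$q_{m+1}=0,\qquad(\mathcal BX)_{m+1}=\ell(X),\qquad0<p_{m+1}\le15R\ \text{ on }F.\tag{7}$$

Let $m'\le m+1$ be the resulting number of constraints.

*An easy case.* Suppose that $k\le r$ and $\mathcal B(vz^T)=0$ for some unit vector $z$. Then $\ell(vz^T)=0$, and (6) shows that $vz^T$ is feasible and optimal. We exclude this case from now on. Thus $\mathcal B$ is injective on $\mathcal V$, and $\dim\mathcal V=r$ if $k\le r$. Whether $k\le r$ or $k>r$, the codimension $h$ of $\mathcal B\mathcal V$ in $\mathbb R^{m'}$ satisfies

$$1\le h\le2k .$$

If $v\neq0$, write $\|vz^T\|_v=\|z\|$. If $\mathcal V=\{0\}$, put $\|0\|_v=0$.

*A central point.* We use a result of Awerbuch and Kleinberg [2]. Given a compact set spanning a space of dimension $g$, polynomially many linear optimizations over the set produce a basis within it in which every point of the set has coordinates in $[-2,2]$. Apply this to the image of $\mathcal BF$ in $\mathbb R^{m'}/\mathcal B\mathcal V$. Let $X_1,\dots,X_g\in F$, with $g\le h$, be preimages of the basis. Define

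$$X_c=\frac{0+X^\circ+X_1+\dots+X_g}{g+2}\in F,\qquad s=p(X_c),$$

$$\Omega=\{Z\in\mathcal V:\ \mathcal BZ\le s\},\qquad\rho=\sup_{Z\in\Omega}\|Z\|_v .$$

The polyhedron $\Omega$ is defined by $m'$ inequalities in dimension $m'-h$, so it has at most $(m')^h$ vertices. By linear programming and enumeration we can find either an unbounded ray of $\Omega$ or a vertex attaining $\rho$.

**Lemma 4.1.**

1. *We have $s>0$, $p(0)\le Cs$, $q(X_i)\le Cs$, and $|\mathcal BX_i|\le Cs$. Also, $q(X_c/2)\le p(X_c/2)-s/4$.*
2. *Every $X$ has a unique decomposition*
$$X=Y+\sum_{i=1}^g\alpha_iX_i+Z,\qquad Y\in\ker\mathcal B,\quad Z\in\mathcal V.\tag{8}$$
*If $X\in F$, then $|\alpha_i|\le2$ and $Z\in C\Omega$.*
3. *If $0<t\le1/4$, $Z\in(t/2)\Omega$, and $\|Z\|_v\le1-2t$, then $tX_c+Z\in F$.*

*Proof.* 1. The vector $s$ is the average of the nonnegative vectors $p(0)$ and $p(X_i)$ and the positive vector $p(X^\circ)$. Moreover, $q(X_i)\le p(X_i)$ and $\mathcal BX_i=p(0)-p(X_i)$. Finally, $q(X_c/2)\le s/4$ and $p(X_c/2)\ge s/2$.

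2. Since $F$ has an interior, the vectors $\mathcal BX_i$ form a basis of the range of $\mathcal B$ modulo $\mathcal B\mathcal V$. Together with the injectivity of $\mathcal B$ on $\mathcal V$, this gives (8). If $X\in F$, then $|\alpha_i|\le2$ by the choice of the basis, and $\mathcal BX\le p(0)$. Hence $\mathcal BZ=\mathcal BX-\sum_i\alpha_i\mathcal BX_i\le Cs$.

3. By convexity and (6),

$$q(tX_c+Z)\le2t\,q\Big(\frac{X_c}2\Big)+(1-2t)\,q\Big(\frac Z{1-2t}\Big)\le\frac t2s+(1-2t)p(0).$$

On the other hand, $p(tX_c+Z)=(1-t)p(0)+ts-\mathcal BZ\ge(1-t)p(0)+\frac t2s$. $\square$

### 4.2. The case of a large polyhedron.

**Lemma 4.2.** *Let $t=\varepsilon/100$, and suppose that $Z_0\in\Omega$ satisfies $\|Z_0\|_v\ge200/\varepsilon$. Then $tX_c+(1-2t)Z_0/\|Z_0\|_v$ is an $\varepsilon$-solution.*

*Proof.* Here $\mathcal V\ne\{0\}$, so $k\le r$. Let $Z=(1-2t)Z_0/\|Z_0\|_v$. Since $\Omega$ is convex and contains $0$, we have $Z\in(t/2)\Omega$. By Lemma 4.1, both $tX_c$ and $tX_c+Z$ are feasible. Thus $Z\in D$.

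Since $Q(Z,Z)=(1-2t)^2\sigma$, Lemma 2.1 gives $|\sigma|\le16R$, and hence $Q(Z,Z)\le\sigma+64tR$. By (7), $\ell(Z)\le8tR$. Therefore

$$\begin{aligned}f_0(tX_c+Z)&=f_0(0)+t\ell(X_c)+t^2Q(X_c,X_c)+2tQ(X_c,Z)+\ell(Z)+Q(Z,Z)\\&\le f_0(0)+\sigma+(5+1+16+8+64)\,tR .\end{aligned}$$

By (6), this is at most $f^*+\varepsilon R$. $\square$

### 4.3. The case of a small polyhedron.

Now assume that $\rho\le200/\varepsilon$. We first assign to each constraint a weight that measures the cost of creating slack in it. For a vector $\mu>0$, write $\|y\|_\mu=\mu^T|y|$ and $q_\mu=\mu^Tq$. The form $q_\mu$ is positive definite by Assumption A.

**Lemma 4.3.** *One can compute $\mu>0$ with the following properties.*

1. *$\mu^Tp(X)\le C$ for all $X\in F$. In particular, $\mu^Ts\le C$.*
2. *For each $y\in\mathbb R^{m'}$ there is a $Z\in\mathcal V$ with $\mathcal BZ+|y|\le\|y\|_\mu s$. This $Z$ lies in $\|y\|_\mu\Omega$.*

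*Proof.* Let

$$\Lambda=\{\lambda\ge0:\ \lambda\perp\mathcal B\mathcal V,\ \lambda^Ts=1\},\qquad\mu_j=\max_{\lambda\in\Lambda}\lambda_j .$$

Since $\Omega$ is bounded, $\mathcal B\mathcal V$ contains no nonzero vector that is $\le0$. By Stiemke's theorem of the alternative, $\Lambda$ contains a positive vector. Since $s>0$, the set $\Lambda$ is a polytope, and its dimension is at most $h-1$.

A nonnegative affine function on a convex body of dimension at most $h-1$ is bounded by $h$ times its value at the centroid. Thus $\mu\le h\bar\lambda$, where $\bar\lambda$ is the centroid of $\Lambda$. For $X\in F$, Lemma 4.1 gives

$$\mu^Tp(X)\le h\bar\lambda^Tp(X)=h\bar\lambda^T\Big(p(0)-\sum_i\alpha_i\mathcal BX_i\Big)\le C\bar\lambda^Ts=C .$$

By Farkas' lemma, a system $\mathcal BZ\le w$ has a solution in $\mathcal V$ if and only if $\lambda^Tw\ge0$ for all $\lambda\in\Lambda$. This holds for $w=\|y\|_\mu s-|y|$, because $\lambda\le\mu$. $\square$

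**Lemma 4.4.** *The following bounds hold:*

$$\|Z\|_D\le C\quad(Z\in\Omega),\qquad\|Z\|_D\le C\|\mathcal BZ\|_\mu\quad(Z\in\mathcal V),\qquad\|Y\|_D^2\le Cq_\mu(Y)\quad(Y\in\ker\mathcal B).$$

*Proof.* Part 3 of Lemma 4.1 with $t=1/4$ shows that $(\varepsilon/400)\Omega\subseteq D$. This is the first bound.

For the second, apply Lemma 4.3 to $y=\mathcal BZ$, and call the resulting matrix $Z'$. Both $Z'$ and $Z'+Z$ lie in $\|y\|_\mu\Omega$, so the first bound applies to each.

For the third, scale $Y\neq0$ so that $q_\mu(Y)=\theta$, where $\theta$ is chosen below. Lemma 4.3 gives $Z\in3\theta\Omega$ with $\mathcal BZ+3q(Y)\le3\theta s$. By (6), $q(Z)\le9\theta^2\rho^2p(0)\le C\theta^2s$. The two points $X_\pm=X_c/6\pm Y+Z$ satisfy

$$q(X_\pm)\le3\big(q(X_c/6)+q(Y)+q(Z)\big)\le\frac s{12}+3q(Y)+C\theta^2s,$$

$$p(X_\pm)\ge\frac s6-\mathcal BZ\ge\frac s6+3q(Y)-3\theta s .$$

Both are feasible if $3\theta+C\theta^2\le1/12$, which holds for some $\theta\ge1/C$. Then $2Y=X_+-X_-\in D$. $\square$

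We can now construct a Euclidean norm adapted to the problem. Property (e) below is the one that allows errors in different constraints to cancel.

**Theorem 4.5.** *Suppose that $\rho\le200/\varepsilon$. In $(nm)^{O(k)}$ operations one can compute a Euclidean norm $\|\cdot\|_E$ on $\mathbb R^{n\times r}$ with the following properties. Here $\mathcal T$ is the orthogonal complement of $\ker\mathcal B$ in this norm, and $P$ is the orthogonal projection onto $\mathcal T$.*

(a) *$\|X\|_E\le1$ for $X\in F$.*

(b) *$|\ell(X)|\le CR\|X\|_E$ and $|Q(X,X')|\le CR\|X\|_E\|X'\|_E$ for all $X,X'$.*

(c) *$q_\mu(X)\le C\|X\|_E^2$ for all $X$, and $q(T)\le C\|T\|_E^2\,s$ for all $T\in\mathcal T$.*

(d) *$PF$ lies in the convex hull of a computed list of at most $(2m')^h$ points, each of norm at most $C$.*

(e) *There is a linear map $\Gamma$ from $\mathbb R^{m'}$ to a Euclidean space, with $\|\Gamma e_j\|\le C\mu_j$, such that for every $y\in\mathbb R^{m'}$ some $T\in\mathcal T$ satisfies*

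$$\mathcal BT+y\le\|\Gamma y\|\,s,\qquad\|T\|_E\le\|\Gamma y\| .$$

*Proof.* In (8), put $W=Y+\sum_i\alpha_iX_i$ and $\|W\|_0^2=q_\mu(Y)+\|\alpha\|^2$. By Lemma 4.4 and $X_i\in D$, we have $\|W\|_D\le C\|W\|_0$. For $Z\in\mathcal V$ define

$$\nu(Z)^2=\ell(Z)^2+\max_{\|W\|_0\le1}Q(Z,W)^2,\qquad\nu_0=\max_\Omega\nu .$$

The function $\nu^2$ is a positive semidefinite quadratic form, so $\nu_0$ is attained at a vertex of $\Omega$. Lemmas 2.1 and 4.4 give $\nu_0\le CR$. Applied to a point attaining $\rho$, they also give $|\sigma|\rho^2\le CR$. Set

$$\|X\|_E^2=\|W\|_0^2+\frac{\|Z\|_v^2}{\rho^2}+\frac{\nu(Z)^2}{\nu_0^2}.$$

If a denominator vanishes, then so does its numerator on all of $\mathcal V$, because $\Omega$ is a neighborhood of $0$ in $\mathcal V$. Such a term is omitted. The three summands in (8) are orthogonal, so $\mathcal T=\mathrm{span}\{X_i\}\oplus\mathcal V$.

For (b), expand in $W$ and $Z$. The terms involving only $W$ and $W'$ are bounded by Lemma 2.1. The others satisfy

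$$|\ell(Z)|\le\nu(Z),\qquad|Q(Z,W')|\le\nu(Z)\|W'\|_0,\qquad|Q(Z,Z')|\le|\sigma|\,\|Z\|_v\|Z'\|_v ,$$

and the bounds on $\nu_0$ and $|\sigma|\rho^2$ apply.

For (c), recall that $q(X_i)\le Cs$ and $q(Z)\le C\|Z\|_v^2s$, and that $\rho\le C$. The triangle inequality for the seminorms $q_j^{1/2}$ gives the bound on $\mathcal T$. The bound on $q_\mu$ then follows from $\mu^Ts\le C$ and $q_\mu(Y)\le\|X\|_E^2$.

By Lemma 4.1, $PF\subseteq\{\sum_i\alpha_iX_i:|\alpha_i|\le2\}+C\Omega$. The sums of vertices of these two polytopes form the list in (d). For $X\in F$ we thus have $\|PX\|_E\le C$, and also $q_\mu(X)\le\mu^Tp(X)\le C$. Hence

$$\|Y\|_E=q_\mu(X-PX)^{1/2}\le q_\mu(X)^{1/2}+q_\mu(PX)^{1/2}\le C .$$

So $F$ lies in a ball of radius $C$. Dividing the norm by this $C$ gives (a) and preserves (b)–(d). From now on, $\|\cdot\|_E\le2\|\cdot\|_D$.

It remains to prove (e). Among the vectors $e_j/\mu_j$, choose $b_1,\dots,b_h$ whose images in $\mathbb R^{m'}/\mathcal B\mathcal V$ have the largest absolute determinant. Every $y$ has a unique representation

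$$y=\mathcal BZ_y+\sum_{i=1}^h\beta_i(y)b_i,\qquad Z_y\in\mathcal V,$$

and it depends linearly on $y$. Cramer's rule gives $|\beta_i(e_j)|\le\mu_j$. Since $\|b_i\|_\mu=1$, we get $\|\mathcal BZ_{e_j}\|_\mu\le(h+1)\mu_j$. By Lemma 4.4, $\|Z_{e_j}\|_E\le C\mu_j$.

Apply Lemma 4.3 to $y'=\sum_i\beta_i(y)b_i$. It gives $Z'\in\mathcal V$ with $\mathcal BZ'+y'\le\|\beta(y)\|_1s$ and $\|Z'\|_E\le C\|\beta(y)\|_1$. Then $T=Z'-Z_y$ satisfies $\mathcal BT+y=\mathcal BZ'+y'$. Property (e) therefore holds for $\Gamma y=C\,(Z_y,\beta(y))\in\mathcal V\times\mathbb R^h$. $\square$

## 5. An approximation scheme for the QMP problem.

We remain in the setting of Theorem 4.5. Using orthonormal coordinates for $\|\cdot\|_E$, identify $\mathbb R^{n\times r}$ with $\mathbb R^N$, where $N=nr$. Points are now written in lowercase, and the norm is written $\|\cdot\|$.

A *moment pair* is a pair $(\hat x,\Sigma)$ with $\Sigma\succeq0$. For a quadratic function $f$, let $\mathbb Ef$ be its expectation under any distribution with mean $\hat x$ and covariance $\Sigma$. This expectation is affine in the moments $(\hat x,\hat x\hat x^T+\Sigma)$. For $0<\delta\le1$, $w\in\mathcal T$, and $\tau\in\mathbb R$, consider the conditions

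$$\mathbb Eq\le p(\hat x),\qquad\mathbb Ef_0\le\tau,\qquad\mathbb E\|x\|^2\le1,\qquad\mathbb E\|Px-w\|^2\le\delta^2 .\tag{9}$$

In terms of the moments, they define a compact spectrahedron.

We first find a solution of (9) with small covariance. The general idea of reducing a covariance before rounding appears, for example, in [3]. Here a search of perceptron type suffices.

**Lemma 5.1.** *Suppose that (9) has a solution of the form $(x^*,0)$. Without knowing $x^*$, one can find a solution of (9) with $\Sigma\preceq\delta^2I$ by solving $(2N)^{O(\delta^{-4})}$ semidefinite programs.*

*Proof.* We search a tree whose nodes are points $u\in\mathbb R^N$, with root $0$. At the node $u$, minimize $\|M\|_F$ subject to (9), where $M=\mathbb E(x-u)(x-u)^T$. If $\|M\|_F\le\delta^2$, we stop, because $\Sigma\preceq M$. Otherwise the children of $u$ are the $2N$ points $u\pm(\delta^2/3)e$, where $e$ runs through an orthonormal eigenbasis of $M$.

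Suppose that $\|x^*-u\|\le1$, as is true at the root, and that we do not stop at $u$. Then $\|u\|\le2$, and so $\mathrm{Tr}\,M\le9$. The matrix $M$ has the least norm in a convex set that contains $(x^*-u)(x^*-u)^T$. Hence

$$(x^*-u)^TM(x^*-u)\ge\|M\|_F^2>\delta^4 .$$

Some eigenvector $e$ in the basis therefore satisfies $|e^T(x^*-u)|>\delta^2/3$. One of the two corresponding children $u'$ satisfies

$$\|x^*-u'\|^2<\|x^*-u\|^2-\delta^4/9 .$$

Consequently a breadth-first search stops at depth at most $9/\delta^4$. $\square$

To round such a pair, write $\Sigma=\sum_{a=1}^Ng_ag_a^T$ with mutually orthogonal vectors $g_a$. Let $\xi\in\{\pm1\}^N$ be drawn from a sample space on which the signs are unbiased and 4-wise independent. Such a space, of size polynomial in $N$, is constructed in [1]. Put $x(\xi)=\hat x+\sum_a\xi_ag_a$.

**Lemma 5.2.** *Let $(\hat x,\Sigma)$ satisfy (9) and $\Sigma\preceq\delta^2I$. Then for some $\xi$ in the sample space, the point $x_F\in F$ nearest to $x(\xi)$ satisfies $f_0(x_F)\le\tau+C\delta R$. The quantity $C$ does not depend on $\delta$.*

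*Proof.* Write $x=x(\xi)$ and $G=x-\hat x$. The random vector $x$ has mean $\hat x$ and covariance $\Sigma$. Let $y=q(x)-\mathbb Eq$ be the vector of rounding errors.

*Cancellation of the errors.* Write $q_j(u)=u^TQ_ju$ with $Q_j\succeq0$, and put $\gamma_j=\Gamma e_j$. Define the matrix $K(u)=\sum_j\gamma_ju^TQ_j$. Then $\Gamma q(u)=K(u)u$ and $K(u)u'=K(u')u$. For any matrix $W$ of the appropriate size with $\|W\|_F=1$,

$$\begin{aligned}\mathrm{Tr}(WK(u))=\sum_ju^TQ_jW\gamma_j&\le C\sum_j\mu_j\,q_j(u)^{1/2}\,\|Q_j^{1/2}W\|_F\\&\le C\,q_\mu(u)^{1/2}\Big(\mathrm{Tr}\,W^T\big(\textstyle\sum_j\mu_jQ_j\big)W\Big)^{1/2}\le C\|u\| .\end{aligned}$$

Here we used (e), the Cauchy–Schwarz inequality, and (c). Thus $\|K(u)\|_F\le C\|u\|$. Since $\Sigma\preceq\delta^2I$, it follows that

$$\sum_a\|K(u)g_a\|^2\le C\delta^2\|u\|^2\qquad\text{for all }u.\tag{10}$$

Now

$$\Gamma y=2\sum_a\xi_aK(\hat x)g_a+2\sum_{a<b}\xi_a\xi_bK(g_a)g_b .$$

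By 4-wise independence, the random variables $\xi_a$ and $\xi_a\xi_b$ are orthonormal. So (10) gives

$$\mathbb E\|\Gamma y\|^2\le C\delta^2\Big(\|\hat x\|^2+\sum_a\|g_a\|^2\Big)=C\delta^2\,\mathbb E\|x\|^2\le C\delta^2 .$$

The same expansion for $f_0$, together with (b), gives

$$\mathrm{Var}\,f_0(x)\le\delta^2\|\ell+2Q(\hat x,\cdot)\|^2+4\delta^2\sum_a\|Q(g_a,\cdot)\|^2\le C\delta^2R^2 .$$

Also, $\mathbb E\|PG\|^2\le\mathbb E\|Px-w\|^2\le\delta^2$. By Markov's inequality, some $\xi$ satisfies all four of the bounds

$$\|\Gamma y\|\le C\delta,\qquad\|PG\|\le C\delta,\qquad\|x\|\le C,\qquad f_0(x)\le\tau+C\delta R .\tag{11}$$

Fix such a $\xi$.

*Restoring feasibility.* By (e), there is a $T\in\mathcal T$ with $\|T\|\le C\delta$ and $\mathcal BT+y\le C\delta s$. Put $x'=x-PG+T$. Since $G-PG\in\ker\mathcal B$,

$$p(x')=p(\hat x)-\mathcal BT\ge\mathbb Eq+y-C\delta s=q(x)-C\delta s .$$

The difference $x'-x$ lies in $\mathcal T$ and has norm at most $C\delta$. By (c),

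$$q(x')\le(1+\delta)q(x)+(1+\delta^{-1})q(x'-x)\le(1+\delta)p(x')+C\delta s .$$

Let $x''=x'/(1+\delta)$. Since $p(0)\ge0$, we have $p(x'')\ge p(x')/(1+\delta)$. Hence $q(x'')\le p(x'')+\theta s$ with $\theta=C\delta$.

Each component of $q-p$ is convex, and $q-p\le-s/4$ at $X_c/2$ by Lemma 4.1. The point

$$\frac1{1+4\theta}\,x''+\frac{4\theta}{1+4\theta}\cdot\frac{X_c}2$$

is therefore feasible. It lies within $C\delta$ of $x$, so $\|x_F-x\|\le C\delta$. The claim now follows from (b) and (11). $\square$

It remains to choose $w$ and $\tau$. Let $x^*$ be an optimal solution.

For $w$ we use Maurey's sampling argument [18], which was applied to related norm maximization problems in [9]. By (d), $Px^*$ is the mean of a distribution on the listed points. The average of $J$ independent samples has mean squared distance at most $C/J$ from $Px^*$. Take $J=\lceil C/\delta^2\rceil$, and let $\mathcal W$ be the set of all averages of $J$ listed points, with repetitions allowed. Then $|\mathcal W|\le(2m')^{hJ}$, and some $w\in\mathcal W$ satisfies $\|Px^*-w\|\le\delta$.

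For $\tau$, let $\bar R$ be the sum of the operator norms of $\ell$ and $Q$. By (a) and (b), $\bar R\le CR$ and $f_0(0)-\bar R\le f^*\le f_0(0)$. Hence the grid

$$\mathcal G=\{f_0(0)-i\delta\bar R:\ i=0,\dots,\lfloor1/\delta\rfloor\}$$

contains a number $\tau$ with $f^*\le\tau\le f^*+C\delta R$.

**Algorithm APPROX-QMP.**

**Step 1.** Carry out the preparation of section 4.1. If the easy case occurs, return the optimal solution found there.

**Step 2.** If $\rho>200/\varepsilon$, return the point given by Lemma 4.2.

**Step 3.** Compute the norm of Theorem 4.5, and set $\delta=\varepsilon/C$ with $C$ sufficiently large.

**Step 4.** For every $(w,\tau)\in\mathcal W\times\mathcal G$ for which (9) is feasible, run the search of Lemma 5.1 to depth $9/\delta^4$. Whenever it finds a moment pair, project each point $x(\xi)$ onto $F$.

**Step 5.** Return the projected point with the smallest objective value.

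**Theorem 5.3** (approximation scheme). *Suppose that (1) has $m=r+k$ constraints, with $k\ge1$, and satisfies Assumption A. For every $\varepsilon\in(0,1)$, Algorithm APPROX-QMP returns an $\varepsilon$-solution. It is deterministic and uses $(nm)^{\mathrm{poly}(k/\varepsilon)}$ operations in the sense of section 2.1.*

*Proof.* The outputs of Steps 1 and 2 are correct by section 4.1 and Lemma 4.2. Otherwise, consider the pair $(w,\tau)$ singled out above. The moment pair $(x^*,0)$ satisfies (9), so the search succeeds by Lemma 5.1. By Lemma 5.2, one of the projected points has value at most $f^*+C\delta R$. Since this $C$ does not depend on $\delta$, the choice in Step 3 makes the error at most $\varepsilon R$.

Finding $X^\circ$, optimizing a linear function over $F$, and projecting onto $F$ are convex quadratic problems, and hence semidefinite programs. Steps 1–3 therefore take $(nm)^{O(k)}$ operations. In Step 4, the quantities $h$, $J$, and $1/\delta$ are polynomial in $k/\varepsilon$, and $N\le nm$. The bound follows. $\square$

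*Remark 5.1.* The degree of the polynomial in the exponent is large, and we have not tried to reduce it. The point of the theorem is that the exponent does not depend on $r$. For fixed $\varepsilon$, the number of operations is quasi-polynomial as long as $k$ is polylogarithmic in $nm$.

## 6. An application to robust least squares.

Let $A\in\mathbb R^{r\times n}$ and $b\in\mathbb R^r$. The robust least squares problem considered in [5] is

$$\min_{x\in\mathbb R^n}\varphi(x),\qquad\varphi(x)=\max_{\Delta\in\mathcal U}\|b-(A+\Delta^T)x\| .\tag{12}$$

Let the uncertainty set $\mathcal U\subset\mathbb R^{n\times r}$ be given by $m$ quadratic matrix constraints that satisfy Assumption A. If $m\le r$, the inner problem is solved by its SDR [5], and (12) is a tractable convex problem. We now treat $m>r$.

**Theorem 6.1.**

1. *If $\mathcal U$ is an intersection of $r+1$ quadratic matrix ellipsoids, deciding whether $\varphi(e_1)^2$ is at least a given rational number is $\exists\mathbb R$-complete, and problem (12) is strongly NP-hard.*
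2. *Let $m=r+k$ with $k\ge1$, and suppose that $\mathcal U$ lies between two given concentric Frobenius balls of radii $0<\rho_0\le\rho_1$. For $0<\varepsilon<1$, one can find $x$ with*
$$\varphi(x)\le\frac{1+\varepsilon}{1-\varepsilon}\,\min\varphi$$
*in $(nm)^{\mathrm{poly}(k/\varepsilon)}\log(2\rho_1/\rho_0)$ operations.*

*Proof.* 1. Let $\mathcal U$ be the feasible set of (4) with $r=d+d^2+n$. Put $A=(0;KI_n)$ and $b=Ae_1$, where $K$ is a positive integer. Then $\varphi(e_1)^2=V$, and the first claim follows as in Theorem 3.2.

The maximizer $\Delta^*$ in Lemma 3.1 has its last $n$ columns equal to zero, and $\|\Delta^*\|_F^2=c$. For any $x$, with $t=\|x-e_1\|$,

$$\varphi(x)^2\ge K^2t^2+\|(\Delta^*)^Tx\|^2\ge K^2t^2+V-2ct\ge V-c^2/K^2 .$$

A polynomially bounded $K$ makes $c^2/K^2<\delta_0/4$, with $\delta_0$ as in (5). Knowing $\min\varphi^2$ within $\delta_0/4$ then determines the clique number.

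2. For fixed $x$, the squared residual is a nonnegative quadratic matrix function of $\Delta$, so its range on $\mathcal U$ is at most $\varphi(x)^2$. Theorem 5.3 therefore yields $\Delta_x\in\mathcal U$ such that the convex function $\varphi_x(y)=\|b-(A+\Delta_x^T)y\|$ satisfies

$$\varphi_x\le\varphi,\qquad\varphi_x(x)\ge(1-\varepsilon)\varphi(x).$$

Absorb the common center of the two balls into $A$. Put

$$\psi(x)^2=\|b-Ax\|^2+\rho_0^2\|x\|^2,\qquad\|u\|_*^2=\|Au\|^2+\rho_0^2\|u\|^2,\qquad\kappa=\sqrt2\,\rho_1/\rho_0 .$$

Then $\psi\le\varphi\le\kappa\psi$, and $\varphi$ is $\kappa$-Lipschitz in $\|\cdot\|_*$. Let $x_0$ minimize $\psi$, with value $\psi_0$. If $\psi_0=0$, then $x_0$ is optimal. Otherwise, the identity $\psi(x)^2=\psi_0^2+\|x-x_0\|_*^2$ shows that a minimizer $x^*$ of $\varphi$ lies within $\kappa\psi_0$ of $x_0$. On the ball $\mathcal K$ of radius $\varepsilon\psi_0/\kappa$ about $x^*$, we have $\varphi\le(1+\varepsilon)\min\varphi$.

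Run the ellipsoid method from the ball of radius $2\kappa\psi_0$ about $x_0$. At each center $x$, cut with a subgradient of $\varphi_x$ at $x$. By a comparison of volumes, within $O(n^2\log(\kappa/\varepsilon))$ steps either a subgradient vanishes or a cut removes a point of $\mathcal K$. In both cases the current center satisfies $\varphi_x(x)\le(1+\varepsilon)\min\varphi$. Return the center with the smallest value of $\varphi_x(x)$. $\square$

*Remark 6.1.* The ellipsoids in part 1 have different centers, and this matters. For the concentric sets $\mathcal U=\{\Delta:\|L_i\Delta\|_F\le1,\ i=1,\dots,m\}$ of [5, section 5],

$$\varphi(x)=\|b-Ax\|+\max\{w^Tx:\ \|L_iw\|\le1,\ i=1,\dots,m\}.$$

The upper bound follows by taking $w=\Delta u$ for a unit vector $u$ aligned with $\Delta^Tx$. It is attained at $\Delta=-wu^T$, with $u$ a unit vector aligned with $b-Ax$. For these sets, (12) is tractable for every $m$.

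## REFERENCES

[1] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, 7 (1986), pp. 567–583.

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008), pp. 97–114.

[3] B. Barak, P. K. Kothari, and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, in Proc. 49th ACM Symposium on Theory of Computing, 2017.

[4] A. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[5] A. Beck, *Quadratic matrix programming*, SIAM J. Optim., 17 (2007), pp. 1224–1238.

[6] A. Beck, *Convexity properties associated with nonconvex quadratic matrix functions and applications to quadratic programming*, J. Optim. Theory Appl., 142 (2009), pp. 1–29.

[7] A. Beck, Y. Drori, and M. Teboulle, *A new semidefinite programming relaxation scheme for a class of quadratic matrix problems*, Oper. Res. Lett., 40 (2012), pp. 298–302.

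[8] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[9] F. G. S. L. Brandão and A. W. Harrow, *Estimating operator norms using covering nets*, arXiv:1509.05065, 2015.

[10] Z. Dai and L.-H. Lim, *Rank-constrained hyperbolic programming*, arXiv:2207.11299, 2022.

[11] M. Fu, Z.-Q. Luo, and Y. Ye, *Approximation algorithms for quadratic programming*, J. Comb. Optim., 2 (1998), pp. 29–50.

[12] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[13] J. Håstad, *Some optimal inapproximability results*, J. ACM, 48 (2001), pp. 798–859.

[14] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[15] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), pp. 463–473.

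[16] Yu. Nesterov, *Random walk in a simplex and quadratic optimization over convex polytopes*, CORE Discussion Paper 2003/71, 2003.

[17] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[18] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Palaiseau, 1981.

[19] M. Schaefer, *Realizability of graphs and linkages*, in Thirty Essays on Geometric Graph Theory, Springer, New York, 2013, pp. 461–482.

[20] K. Shu, *The unbalanced Procrustes problem is NP-hard*, arXiv:2612.01913, 2026.

[21] A. M.-C. So, Y. Ye, and J. Zhang, *A unified theorem on SDP rank reduction*, Math. Oper. Res., 33 (2008), pp. 910–920.

[22] S. A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Math. Program., 57 (1992), pp. 279–311.

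[23] A. L. Wang and F. Kılınç-Karzan, *On the tightness of SDP relaxations of QCQPs*, Math. Program., 193 (2022), pp. 33–73.

[24] Y. Xia, M. Yang, and S. Wang, *Chebyshev center of the intersection of balls: Complexity, relaxation and approximation*, Math. Program., 187 (2021), pp. 287–315.
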